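# Learning Correlated Reward Models Is a Convex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The logit model owes much of its popularity to its convex loss. Models with correlated Gaussian utilities capture differences between users, but their likelihoods are non-convex, and the recent guarantees of Cherapanamjeri et al. (2025) require rankings of quadratically many chosen triples. We show that these models have a hidden convex structure. If the mean utilities are adjusted to keep every item's choice probability fixed, then welfare net of mean utility is *strictly concave in the covariance matrix*, with curvature bounds that do not depend on the number of items. Consequently, two softmax choices per user from a *single* menu identify the full mean and covariance, and the covariance is the unique minimizer of a convex loss. The noiseless probit is likewise identified by its choice probabilities and their first derivatives at one point. When tastes act through $d$ features and have bounded variance, the resulting polynomial-time estimator attains the optimal rate $d/\sqrt N$ from $N$ users. This holds with an unrestricted mean reward and an arbitrarily large, unobserved catalogue. The concavity theorem also implies that the squared Wasserstein distance from a Gaussian to any fixed distribution is convex in the covariance.

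## 1 Introduction

Random Utility Models (RUMs) describe a user by a random vector $X$ of utilities over $n$ items. They underlie both demand estimation and reward modeling for Reinforcement Learning from Human Feedback (RLHF). The standard choice is the logit, which can be fitted by convex optimization. However, it gives all users the same reward function, so one choice by a user says nothing about the next. The classical remedy takes $X\sim\mathcal N(\mu,\Sigma)$. This gives the *correlated probit* when users select the best item, and the *Gaussian mixed logit* when they respond through a softmax, as is usually assumed in RLHF.

Cherapanamjeri, Daskalakis, Farina and Mohammadpour (2025) showed that pairwise comparisons cannot identify the correlated probit and that three-way rankings can. Their estimator solves $\Theta(n^2)$ separate three-item problems and stitches the answers together. Their experiments instead apply gradient methods to the likelihood, for which no guarantee is given. Two questions remain: i) *Can correlations be learned from top choices on one large menu?* and ii) *Is there a convex loss for correlated reward models?*

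We answer both affirmatively. Our central object is

$$V(s,\Sigma)=\min_{\mu}\Big\{\mathbb E_{X\sim\mathcal N(\mu,\Sigma)}\log\sum_i e^{X_i}-\langle s,\mu\rangle\Big\},\tag{1}$$

where $s$ is a vector of choice probabilities. Our results are as follows.

1. $V$ is strictly concave in $\Sigma$ for every $s$ (Theorem 4.1).
2. Two softmax choices per user from one menu identify $(\mu,\Sigma)$ through a convex loss (Theorem 4.4). There is no rank, genericity or observability condition. The noiseless probit has an analogous property (Theorem 4.5).
3. The empirical loss can be minimized in polynomial time. Its minimizer has optimal dependence on dimension and accuracy, and it uses only the items that were chosen (Theorems 5.2 and 5.4).
4. The concavity yields comparison inequalities for welfare and for optimal transport (Theorem 6.1).

## 2 Related work

*Identifiability and estimation.* The closest work on learning is Cherapanamjeri et al. (2025). They achieve entrywise error $\epsilon$ from $\widetilde O(n^2\epsilon^{-2}\gamma^{-24})$ three-way rankings, provided every ordering of every triple has probability at least $\gamma$. The fragility of probit identification is discussed by Keane (1992). Non-convexity in fitting such models is discussed by Knittel and Metaxoglou (2014) and Ding et al. (2024). Fox et al. (2012) identify mixed logits using continuous variation in covariates, and Aiyer and Shao (2026) use repeated comparisons to rank items by average utility. We recover the whole covariance on a fixed menu.

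*Share inversion.* Solving for the mean that reproduces observed choice probabilities is due to Hotz and Miller (1993) and Berry (1994). Its variational form (1) and the link to optimal transport are developed by Galichon and Salanié (2022). Berry, Levinsohn and Pakes (2004) combine this inversion with covariances between the features of first and second choices. Our estimating equations are of the same kind. What we add is that, for repeated choices, they are the first-order conditions of a strictly convex problem.

*Concavity in the variance.* Auffinger and Chen (2016) proved Guerra's conjecture that the limiting zero-field free energy of mixed $p$-spin models is concave in the squared inverse temperature. The preprint arXiv:2612.47098 (Lemma 4.2) proves joint concavity in the coupling variances for the finite Edwards–Anderson model. There, gauge symmetry keeps all choice probabilities uniform, so that result corresponds to a symmetric case of the concavity in Theorem 4.1. Choice models have no such symmetry, and concavity at a fixed mean is false.

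*Tools.* Our proof uses matrix-valued log-concavity in the sense of Nakano, introduced in the real setting by Raufi (2013). Lemma 4.3 is an application of the matrix Brascamp–Lieb inequality of Cordero-Erausquin (2019), whose argument we reproduce in the case we need. The curvature identity behind it is a real form of the classical Nakano semipositivity of the Fubini–Study metric. The reweighting step in Appendix A follows an idea from the statistical analysis of entropic transport (Rigollet and Stromme, 2022).

## 3 Problem Setup, and the Need for a Second Choice

Let $n\ge2$. For $x\in\mathbb R^n$, define

$$\psi(x)=\log\sum_ie^{x_i},\qquad p(x)=\nabla\psi(x),\qquad H(x)=\nabla^2\psi(x)=\operatorname{diag}(p)-pp^\top .$$

A user draws $X\sim\mathcal N(\mu,\Sigma)$ once. Each time the user is asked, they independently pick item $i$ with probability $p_i(X)$. Inside expectations, $p$ and $H$ are evaluated at $X$.

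Let $\Pi$ be the projection onto $\mathbf 1^\perp$. Choices depend only on $\Pi X$, so we normalize as follows.

**Assumption 3.1.** $\mu\in\mathbf 1^\perp$ and $\Sigma\in\mathcal S_+$. Here $\mathcal S$ is the space of symmetric matrices $A$ with $A\mathbf 1=0$, and $\mathcal S_+$ is its positive semidefinite cone.

Any other covariance $\Sigma$ is read as $\Pi\Sigma\Pi$, which leaves (1) unchanged. We write

$$c_{ij}=e_i-e_j,\qquad D(\Sigma)^2=\max_{i,j}c_{ij}^\top\Sigma c_{ij},\qquad \operatorname{osc}(u)=\max_iu_i-\min_iu_i .$$

A matrix $A\in\mathcal S$ is determined by the numbers $c_{ij}^\top Ac_{ij}$, since $A=-\frac12\Pi\,[c_{ij}^\top Ac_{ij}]_{ij}\,\Pi$.

The *welfare* is $G(\mu,\Sigma)=\mathbb E\psi(X)$. Its gradient in $\mu$ is the vector of *shares* $s=\mathbb Ep$. Its Hessian in $\mu$ is the *substitution matrix* $L=\mathbb EH$. The following classical fact shows that one choice per user reveals nothing about $\Sigma$.

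**Lemma 3.2.** *For every positive probability vector $s$ and every $\Sigma\in\mathcal S_+$, exactly one mean $\mu(s,\Sigma)\in\mathbf 1^\perp$ produces the shares $s$. It is the minimizer in (1), and it is continuous in $(s,\Sigma)$.*

*Proof.* We have $G(\mu,\Sigma)\ge\max_i\mu_i$, so

$$G(\mu,\Sigma)-\langle s,\mu\rangle\ge(\min_is_i)\operatorname{osc}(\mu).\tag{2}$$

The left side is therefore coercive on $\mathbf 1^\perp$, locally uniformly in $(s,\Sigma)$. It is strictly convex there because $L$ is positive definite on $\mathbf 1^\perp$. Its unique minimizer is thus continuous and is characterized by $\mathbb Ep=s$. ∎

Now suppose each user makes two choices $(I,J)$, which may coincide. Their joint law is $P=\mathbb E[pp^\top]$, and it determines

$$s=P\mathbf 1,\qquad L=\operatorname{diag}(s)-P=\tfrac12\mathbb E[c_{IJ}c_{IJ}^\top].$$

We propose the loss

$$\ell(\Sigma)=\tfrac14\,\mathbb E[c_{IJ}^\top\Sigma c_{IJ}]-V(s,\Sigma),\tag{3}$$

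in which $s$ and the law of $(I,J)$ come from the data. The first term is linear in $\Sigma$. It pulls together items that are picked by the same user.

## 4 Identifiability

For a symmetric matrix $A$, let $T(A)=\mathbb E\operatorname{Tr}(AHAH)$. Since $H=\sum_{i<j}p_ip_jc_{ij}c_{ij}^\top$,

$$T(A)=\sum_{i<j}\sum_{k<l}\mathbb E[p_ip_jp_kp_l]\,(c_{ij}^\top Ac_{kl})^2.\tag{4}$$

In particular, $T(A)>0$ for every nonzero $A\in\mathcal S$.

### 4.1 Concavity in the Covariance

The following is our main theorem.

**Theorem 4.1.** *Let $s$ be a positive probability vector and let $\Sigma_t=\Sigma_0+tA$, $t\in[0,1]$, be a segment in $\mathcal S_+$. Then*

$$\frac{d}{dt}V(s,\Sigma_t)=\frac12\langle L,A\rangle,\qquad \frac{T(A)}{2+D(\Sigma_t)^2}\ \le\ -\frac{d^2}{dt^2}V(s,\Sigma_t)\ \le\ \frac{T(A)}2,$$

*where $L$ and $T$ are computed under $\mathcal N(\mu(s,\Sigma_t),\Sigma_t)$. In particular, $V(s,\cdot)$ is strictly concave on $\mathcal S_+$.*

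It is essential to fix the shares rather than the mean. For $n=2$, the second derivative of $G(\mu,t\,c_{12}c_{12}^\top)$ at $t=0$ has the sign of $1-6p_1(\mu)p_2(\mu)$, which can be positive.

We need two lemmas. Write $\Delta_A=\sum_{i,j}A_{ij}\partial_i\partial_j$.

**Lemma 4.2.** *Let $A$ be symmetric and put $q_i=(e_i-p)^\top A(e_i-p)$. At every point $x$,*

$$\nabla\Delta_A\psi=Hq,\qquad \Delta_A^2\psi=q^\top Hq-2\operatorname{Tr}(AHAH).$$

*Proof.* Let $I\sim p$ and $Y=e_I-p$, so that $q_I=Y^\top AY$. The derivatives of $\psi$ are the cumulants of $e_I$. The third cumulant gives $\nabla\Delta_A\psi=\mathbb E[q_IY]=Hq$. The fourth cumulant is

$$\mathbb E[Y_iY_jY_kY_l]-H_{ij}H_{kl}-H_{ik}H_{jl}-H_{il}H_{jk}.$$

Contracting it with $A_{ij}A_{kl}$ gives $\operatorname{Var}(q_I)-2\operatorname{Tr}(AHAH)$, and $\operatorname{Var}(q_I)=q^\top Hq$. ∎

The second lemma is a variance inequality with the matrix weight $H$. Its proof is in Appendix C. What matters is that its constant is always below $1/2$.

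**Lemma 4.3.** *Let $X\sim\mathcal N(\mu,\Sigma)$, $D=D(\Sigma)$ and $A\in\mathcal S$. Then*

$$\min_{u\in\mathbb R^n}\mathbb E\big[(Ap-u)^\top H(Ap-u)\big]\le\frac{D^2}{2D^2+4}\,T(A).$$

*Proof of Theorem 4.1.* All derivatives of $\psi$ of positive order are bounded. For $f$ equal to $\psi$ or one of its derivatives, Gaussian interpolation gives

$$\partial_t\,\mathbb E_{\mathcal N(\mu,\Sigma_t)}f=\tfrac12\,\mathbb E_{\mathcal N(\mu,\Sigma_t)}\Delta_Af,$$

also for singular covariances. Hence $G(\mu,\Sigma_t)$ is smooth for $0<t<1$, and its derivatives extend continuously to the endpoints. By the implicit function theorem, the same holds for $\mu(s,\Sigma_t)$.

Differentiating the minimum in (1) gives $V'=\partial_tG=\frac12\langle L,A\rangle$ and

$$V''=\min_u\big\{\partial_t^2G+2\langle u,\partial_t\nabla_\mu G\rangle+u^\top Lu\big\}.$$

By Lemma 4.2, $\partial_t\nabla_\mu G=\frac12\mathbb E[Hq]$ and $\partial_t^2G=\frac14\mathbb E[q^\top Hq]-\frac12T(A)$. Therefore

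$$V''=\min_u\mathbb E\big[(\tfrac12q+u)^\top H(\tfrac12q+u)\big]-\tfrac12T(A).$$

Now $\frac12q_i=\frac12A_{ii}-(Ap)_i+\frac12p^\top Ap$. The first term is deterministic and can be absorbed into $u$. The last term contributes a multiple of $\mathbf 1$, which $H$ annihilates. Thus

$$-V''=\tfrac12T(A)-\min_u\mathbb E\big[(Ap-u)^\top H(Ap-u)\big].$$

The upper bound follows because the minimum is nonnegative. The lower bound follows from Lemma 4.3, since $\frac12-\frac{D^2}{2D^2+4}=\frac1{2+D^2}$. ∎

### 4.2 Identifiability: Two Choices from One Menu

**Theorem 4.4.** *Let $(\mu^*,\Sigma^*)$ satisfy Assumption 3.1 and generate $(I,J)$. Then the loss (3) is strictly convex on $\mathcal S_+$, its unique minimizer is $\Sigma^*$, and $\mu^*=\mu(s,\Sigma^*)$. In particular, the law of $(I,J)$ identifies $(\mu^*,\Sigma^*)$.*

*Proof.* We have $\ell(\Sigma)=\frac12\langle L^*,\Sigma\rangle-V(s,\Sigma)$, where $L^*$ is the true substitution matrix. Lemma 3.2 gives $\mu(s,\Sigma^*)=\mu^*$. By Theorem 4.1, $\ell$ is strictly convex, and its derivative at $\Sigma^*$ vanishes along every segment. ∎

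Equivalently, a logistic-normal distribution (Aitchison and Shen, 1980) is determined by its first two moments.

The result extends to several menus. Each menu contributes a loss (3) in the corresponding submatrix of $\Sigma$, and the sum is convex. A menu containing $i$ and $j$ identifies $\mu_i-\mu_j$ and $c_{ij}^\top\Sigma c_{ij}$. Hence any family of menus that covers all pairs identifies the model. When $\Sigma$ has rank $n-1$, this condition is also necessary. Indeed, if no menu contains both $i$ and $j$, adding a small multiple of $\Pi(e_ie_j^\top+e_je_i^\top)\Pi$ to $\Sigma$ changes no observation.

### 4.3 Identifiability: The Noiseless Probit

Define $G_0$ and $V_0$ as before, with $\max_ix_i$ in place of $\psi$. When $\Sigma$ has rank $n-1$, $G_0$ is smooth and $s=\nabla_\mu G_0$ is the vector of winning probabilities. The matrix $L=\nabla^2_\mu G_0$ is their response to small changes in mean utility, such as price changes.

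**Theorem 4.5.** *For every positive probability vector $s$, the function $V_0(s,\cdot)$ is concave on $\mathcal S_+$. If a probit $(\mu^*,\Sigma^*)$ of rank $n-1$ has shares $s$ and substitution matrix $L$, then $\Sigma^*$ is the unique minimizer over $\mathcal S_+$ of*

$$\tfrac12\langle L,\Sigma\rangle-V_0(s,\Sigma).$$

*Moreover, $(s,L)$ identifies $(\mu^*,\Sigma^*)$.*

*Proof.* For $\tau>0$, let $V_\tau(s,\Sigma)=\tau V(s,\Sigma/\tau^2)$. This is (1) with $\tau\psi(x/\tau)$ in place of $\psi(x)$. Hence $|V_\tau-V_0|\le\tau\log n$, and $V_0$ is concave.

We next prove strict concavity on any nontrivial segment $\Sigma_t=\Sigma_0+tA$ of matrices of rank $n-1$. Let $D=\max_tD(\Sigma_t)$ and $\tau\le1$. By Theorem 4.1,

$$-\frac{d^2}{dt^2}V_\tau(s,\Sigma_t)\ge\frac{T_\tau(A)}{\tau(2\tau^2+D^2)}.\tag{5}$$

Here $T_\tau$ is (4) with $p$ evaluated at $X/\tau$, where $X\sim\mathcal N(\mu_{\tau,t},\Sigma_t)$ and $\mu_{\tau,t}$ is the minimizing mean for $V_\tau$. The bound (2) holds at every temperature $\tau$, so these means are uniformly bounded.

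Choose $i,j$ with $c_{ij}^\top Ac_{ij}\ne0$. The density of $(X_k-X_j)_{k\ne j}$ is bounded below on $[-1,1]^{n-1}$, uniformly in $\tau$ and $t$. So the event

$$0\le X_i-X_j\le\tau,\qquad -1\le X_k-X_j\le0\quad(k\ne i,j)$$

has probability at least $c\tau$. On this event $p_i,p_j\ge1/(2n)$. By (4), the right side of (5) is bounded below by a positive constant independent of $\tau$ and $t$. Letting $\tau\to0$ shows that $V_0$ is strongly concave on the segment.

Now $V_0(s,\Sigma)\le G_0(\mu^*,\Sigma)-\langle s,\mu^*\rangle$, with equality at $\Sigma^*$. By the heat equation, the right side has gradient $L/2$ at $\Sigma^*$. Thus $L/2$ is a supergradient of the concave function $V_0(s,\cdot)$ there, and $\Sigma^*$ is a minimizer. A second minimizer $\Sigma'$ would make $V_0$ affine between $\Sigma^*$ and $(\Sigma^*+\Sigma')/2$, contradicting strict concavity.

Finally, $\mu^*$ minimizes $G_0(\cdot,\Sigma^*)-\langle s,\cdot\rangle$. This function is strictly convex on $\mathbf 1^\perp$: with the same noise added, two distinct means have different unique winners with positive probability. So $\mu^*$ is identified as well. ∎

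## 5 Finite-sample Guarantees: Upper and Lower Bounds

In RLHF there are far more possible responses than observations. We therefore return to softmax choices and let tastes act through features $\phi_1,\dots,\phi_n\in\mathbb R^d$, which form the rows of a matrix $\Phi$:

$$X_i=\mu_i^*+\langle\theta,\phi_i\rangle,\qquad\theta\sim\mathcal N(0,\Omega^*).$$

The mean reward $\mu^*\in\mathbb R^n$ is arbitrary. Without loss of generality, the features affinely span $\mathbb R^d$. Taking $\phi_i=\Pi e_i\in\mathbf 1^\perp$ recovers the unrestricted model, with $d=n-1$.

**Assumption 5.1 (Bounded variance).** A number $D\ge1$ is known such that $\operatorname{Var}(X_i-X_j)\le D^2$ for all $i,j$.

We write $C_D$ for a quantity of the form $e^{CD^2}$, where $C$ is a universal constant that may change from line to line. Let $\bar\phi$ and $\Gamma$ be the mean and covariance of $\phi_I$, and put

$$\|\Delta\|_\Gamma=\|\Gamma^{1/2}\Delta\Gamma^{1/2}\|_F,\qquad \kappa=\mathbb E\,|\Gamma^{-1/2}(\phi_I-\bar\phi)|^4 .$$

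We always have $\kappa\ge d^2$, and $\kappa=O(d^2)$ when the one-dimensional marginals of $\phi_I$ have bounded kurtosis.

Given choices $(I_a,J_a)$ from $N$ independent users, let $\hat s$ be the empirical distribution of the $2N$ chosen items and let $R$ be its support. Our estimator $\widehat\Omega$ minimizes the convex function

$$\hat\ell(\Omega)=\frac1{4N}\sum_{a=1}^N(\phi_{I_a}-\phi_{J_a})^\top\Omega\,(\phi_{I_a}-\phi_{J_a})-V(\hat s,\Phi_R\Omega\Phi_R^\top)$$

over the convex set $\mathcal K=\{\Omega\succeq0:D(\Phi_R\Omega\Phi_R^\top)\le D\}$. Here $V$ is computed on the items in $R$, so the rest of the catalogue need not be known.

**Theorem 5.2.** *Let Assumption 5.1 hold and let $\epsilon,\delta\in(0,1/2]$. If*

$$N\ge C_D\,(d^2\epsilon^{-2}+\kappa)/\delta,$$

*then $\|\widehat\Omega-\Omega^*\|_\Gamma\le\epsilon$ with probability at least $1-\delta$. An estimate with the same guarantee can be computed with $\operatorname{poly}(N,d,C_D)$ arithmetic operations and Gaussian draws.*

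When every item is observed often enough, the mean is recovered too.

**Corollary 5.3.** *In the unrestricted model, let Assumption 5.1 hold and let $s_{\min}=\min_is_i$. Set $\widehat\Sigma=\widehat\Omega$ and $\hat\mu=\mu(\hat s,\widehat\Sigma)$. If $N\ge C_D\,n^2/(s_{\min}^2\epsilon^2\delta)$, then with probability at least $1-\delta$,*

$$\|\widehat\Sigma-\Sigma^*\|_F\le\epsilon\quad\text{and}\quad\|\hat\mu-\mu^*\|_\infty\le\epsilon .$$

The next result gives a matching lower bound.

**Theorem 5.4.** *There is a universal $c>0$ with the following property. Let $n\ge3$, $0<\epsilon\le1/16$ and $N\le cn^4\epsilon^{-2}$. For every estimator based on $N$ pairs of choices, there is a model with uniform shares and $D(\Sigma^*)\le2$ under which $\|\widehat\Sigma-\Sigma^*\|_F>\epsilon$ with probability at least $1/2$.*

The proofs are in Appendices A and B. We make three remarks.

First, fix $D$ and $\delta$, and suppose $s_{\min}$ is of order $1/n$. Then Corollary 5.3 is optimal up to constants. It gives root-mean-square entry error $\epsilon$ from $O(n^2/\epsilon^2)$ users who all see the same menu.

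Second, $\|\cdot\|_\Gamma=\|\cdot\|_F/n$ in Theorem 5.4. So the term $d^2/\epsilon^2$ in Theorem 5.2 cannot be improved for small $\epsilon$.

Third, on a large catalogue the two choices may be replaced by the top two items of one Plackett–Luce ranking. The two observations can be coupled to agree unless $I=J$. By Lemma A.1, this adds at most $C_DN\sum_is_i^2$ to the failure probability.

## 6 Welfare and Optimal Transport

Suppose a reward is a weighted average of Gaussian scores, such as helpfulness and safety, whose mutual dependence is unknown and need not be Gaussian. Part (a) below shows that a single probit bounds the welfare of every menu.

**Theorem 6.1.**

*(a) Let $Y_a\sim\mathcal N(0,\Omega_a)$, $a\le k$, be vectors in $\mathbb R^d$ with an arbitrary joint law. Let $\lambda$ be a probability vector and let $Y\sim\mathcal N(0,\sum_a\lambda_a\Omega_a)$. Then, for every convex $f:\mathbb R^d\to\mathbb R$,*

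$$\mathbb Ef\Big(\sum_a\lambda_aY_a\Big)\le\mathbb Ef(Y).$$

*(b) For every distribution $\nu$ on $\mathbb R^d$ with finite second moment, the map $\Omega\mapsto W_2^2(\mathcal N(0,\Omega),\nu)$ is convex.*

*Proof.* (a) By monotone convergence, it suffices to treat $f(y)=\max_{i\le n}(\mu_i+\langle\phi_i,y\rangle)$. Let $I$ be the first maximizing index at $\sum_a\lambda_aY_a$, and let $s$ be its law. Deleting indices with $s_i=0$ preserves the left side and does not increase the right side. If only one index remains, the two sides are equal.

Otherwise, put $\Sigma_a=\Phi\Omega_a\Phi^\top$. For every $u$ we have $\mathbb E\langle\phi_I,Y_a\rangle+\langle s,u\rangle\le G_0(u,\Sigma_a)$. Hence $\mathbb E\langle\phi_I,Y_a\rangle\le V_0(s,\Sigma_a)$. By Theorem 4.5,

$$\mathbb Ef\Big(\sum_a\lambda_aY_a\Big)\le\langle s,\mu\rangle+\sum_a\lambda_aV_0(s,\Sigma_a)\le\langle s,\mu\rangle+V_0\Big(s,\sum_a\lambda_a\Sigma_a\Big)\le\mathbb Ef(Y).$$

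(b) For $\nu=\sum_is_i\delta_{\phi_i}$, Kantorovich duality gives

$$W_2^2(\mathcal N(0,\Omega),\nu)=\operatorname{Tr}\Omega+\sum_is_i|\phi_i|^2-2V_0(s,\Phi\Omega\Phi^\top),$$

which is convex in $\Omega$. A general $\nu$ is a $W_2$-limit of finitely supported distributions, and pointwise limits preserve convexity. ∎

## 7 Conclusions and Future Directions

Once the shares are held fixed, learning a Gaussian reward covariance is a convex problem. This gives global identifiability from a single menu, and an efficient estimator whose sample complexity is governed by the features rather than by the size of the catalogue.

Three limitations remain. Our finite-sample bounds concern softmax responses, and their constants are exponential in $D^2$. For the noiseless probit we prove convexity and identifiability, but no rate. Finally, the loss treats the item means as free parameters and so needs many users per menu. It would be valuable to find a convex loss for settings in which each menu is shown only once.

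## A Estimation: Proofs of Theorem 5.2 and Corollary 5.3

We begin with two lemmas. For a probability vector $s$, write $H_s=\operatorname{diag}(s)-ss^\top$.

**Lemma A.1.** *Let $D(\Sigma)\le D$, let $s$ be the shares of $\mathcal N(\mu,\Sigma)$, and put $r_i=p_i(X)/s_i$. Then:*

1. *$\mathbb Er_i^k\le e^{(k^2+|k|)D^2/2}$ for every real $k$.*
2. *$\mathbb E[r_{i_1}\cdots r_{i_k}]\ge e^{-kD^2/2}$ for any indices $i_1,\dots,i_k$.*
3. *$\operatorname{osc}(\mu-\log s)\le D^2/2$.*
4. *$C_D^{-1}\operatorname{Tr}(AH_sAH_s)\le T(A)\le C_D\operatorname{Tr}(AH_sAH_s)$ for every symmetric $A$.*

*Proof.* The map $g\mapsto\log p_i(\mu+\Sigma^{1/2}g)$ has gradient $\sum_jp_j\Sigma^{1/2}c_{ij}$, so it is $D$-Lipschitz. A $D$-Lipschitz function $f$ of a standard Gaussian satisfies $\mathbb Ee^{k(f-\mathbb Ef)}\le e^{k^2D^2/2}$ (Boucheron et al., 2013, Theorem 5.5).

Since $\mathbb Er_i=1$, the case $k=1$ and Jensen's inequality give

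$$-D^2/2\le\mathbb E\log r_i\le0.$$

Part 1 follows, and part 2 follows by Jensen's inequality. Part 3 holds because $\mathbb E\log r_i=\mu_i-\log s_i-\mathbb E\psi$. For part 4, apply part 2, or part 1 with Hölder's inequality, to each term of (4). ∎

Let $\widehat\Gamma=\Phi_R^\top H_{\hat s}\Phi_R$ be the empirical feature covariance. By Theorem 4.1 and part 4, along any segment in $\mathcal K$ with direction $\Delta$,

$$C_D^{-1}\|\Delta\|_{\widehat\Gamma}^2\le\hat\ell''\le C_D\|\Delta\|_{\widehat\Gamma}^2.\tag{6}$$

**Lemma A.2.** *Suppose $\max_i|s_i'/s_i-1|\le\eta\le1/2$ and $D(\Sigma),D(\Sigma')\le D$. Then*

$$\operatorname{osc}\big(\mu(s',\Sigma')-\mu(s,\Sigma)\big)\le C_D\big(\eta+\|\Sigma'-\Sigma\|_\infty\big),$$

*where $\|\cdot\|_\infty$ is the largest absolute entry.*

*Proof.* Interpolate linearly, with $A=\Sigma'-\Sigma$, and let $u=\frac d{dt}\mu(s_t,\Sigma_t)$. Differentiating $\mathbb Ep=s_t$ gives

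$$Lu=s'-s-\tfrac12\mathbb E[Hq].$$

Since $|q_i|\le4\|A\|_\infty$, we have $|(Hq)_i|\le8p_i\|A\|_\infty$. Thus $|(Lu)_i|\le s_{t,i}(2\eta+4\|A\|_\infty)$.

At an index $i$ maximizing $u_i$, Lemma A.1(2) gives

$$(Lu)_i=\sum_j\mathbb E[p_ip_j](u_i-u_j)\ge e^{-D^2}s_{t,i}\big(u_i-\langle s_t,u\rangle\big).$$

The same argument applies to $-u$. Hence $\operatorname{osc}(u)\le2e^{D^2}(2\eta+4\|A\|_\infty)$. Integrating over $t$ finishes the proof. ∎

*Proof of Theorem 5.2.* The estimator is equivariant under invertible affine changes of the features. We may therefore assume $\bar\phi=0$ and $\Gamma=\mathrm{Id}$. We will show that $\nabla\hat\ell(\Omega^*)$ is small and then apply (6).

Let $\tilde p(\theta)$ be the softmax probabilities on $R$ for the model with covariance $\Phi_R\Omega^*\Phi_R^\top$ and shares $\hat s$. Define

$$m=\sum_ip_i\phi_i,\qquad\tilde m=\sum_{i\in R}\tilde p_i\phi_i,\qquad\widehat M=\frac1{2N}\sum_a\big(\phi_{I_a}\phi_{J_a}^\top+\phi_{J_a}\phi_{I_a}^\top\big).$$

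The expectation of $\widehat M$ is $M=\mathbb E_\theta[mm^\top]$. We compute the gradient by Theorem 4.1. The terms $\sum_i\hat s_i\phi_i\phi_i^\top$ cancel, leaving

$$2\nabla\hat\ell(\Omega^*)=\mathbb E_\theta[\tilde m\tilde m^\top]-\widehat M.\tag{7}$$

**Step 1: concentration.** Let $\|\cdot\|_k$ denote the $L^k$ norm over a fresh $\theta$, with the data held fixed. Using the ratios $r_i=p_i/s_i$ of the true model, set

$$Z=\sum_i\hat s_ir_i,\qquad Y=\sum_i\hat s_ir_i\phi_i.$$

For any elements $f_i$ of a Hilbert space, independence across users gives

$$\mathbb E\Big\|\sum_i(\hat s_i-s_i)f_i\Big\|^2\le\frac1N\sum_is_i\|f_i\|^2.$$

Apply this with $f_i$ equal to $r_i$, $r_i\phi_i$, $\phi_i$ and $\phi_i\phi_i^\top$. The resulting bounds are $C_D/N$, $C_Dd/N$, $d/N$ and $\kappa/N$. Since $P_{ij}\le C_Ds_is_j$, we also have $\mathbb E\|\widehat M-M\|_F^2\le C_Dd^2/N$.

Let $\eta=(N\delta)^{-1/2}$. By Markov's inequality and the hypothesis on $N$, with probability at least $1-\delta/2$,

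$$\|Z-1\|_2\le C_D\eta,\qquad\|Y-m\|_2\le C_D\sqrt d\,\eta,\qquad\|\widehat M-M\|_F\le C_Dd\eta,$$

$$\widehat\Gamma\succeq\tfrac12\mathrm{Id},\qquad\sum_i\hat s_i|\phi_i|^2\le2d.$$

Fix such data. By taking the constant in the hypothesis large enough, we may assume that every quantity $C_D\eta$ below is at most $1/2$.

**Step 2: reweighting.** The probabilities $p_i^0=\hat s_ir_i/Z$ are the softmax probabilities on $R$ for the mean $\mu_i^*+\log(\hat s_i/s_i)$. Jensen's inequality gives $Z^{-8}\le\sum_i\hat s_ir_i^{-8}$, so $\|Z^{-1}\|_8\le C_D$. The shares $s^0=\mathbb E_\theta p^0$ therefore satisfy

$$\Big|\frac{s_i^0}{\hat s_i}-1\Big|=\Big|\mathbb E_\theta\frac{r_i(1-Z)}Z\Big|\le\|r_i\|_4\,\|Z^{-1}\|_4\,\|Z-1\|_2\le C_D\eta.$$

By Lemma A.2, the means defining $p^0$ and $\tilde p$ differ by a vector of oscillation at most $C_D\eta$. Shifting the mean by $u$ changes each $\log p_i$ by at most $\operatorname{osc}(u)$. Hence, for all $i\in R$ and all $\theta$,

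$$|\tilde p_i/p_i^0-1|\le C_D\eta .$$

**Step 3: the gradient.** Let $w=\sum_i\hat s_ir_i|\phi_i|$. Minkowski's inequality gives $\|w\|_8,\|m\|_8\le C_D\sqrt d$. Since $\sum_ip_i^0\phi_i=Y/Z$, Step 2 yields

$$|\tilde m|\le\frac{2w}Z,\qquad|\tilde m-m|\le\frac{C_D\eta\,w+|Y-m|+|m|\,|Z-1|}{Z}.$$

By Hölder's inequality, $\|\tilde m\|_4\le C_D\sqrt d$ and $\|\tilde m-m\|_{4/3}\le C_D\sqrt d\,\eta$. Consequently,

$$\|\mathbb E_\theta[\tilde m\tilde m^\top]-M\|_F\le\|\tilde m-m\|_{4/3}\big(\|\tilde m\|_4+\|m\|_4\big)\le C_Dd\eta.$$

Together with (7), this gives $\|\nabla\hat\ell(\Omega^*)\|_F\le C_Dd\eta$.

Let $\Delta=\widehat\Omega-\Omega^*$. Since $\Omega^*\in\mathcal K$ and $\widehat\Gamma\succeq\frac12\mathrm{Id}$, (6) gives

$$0\ge\hat\ell(\widehat\Omega)-\hat\ell(\Omega^*)\ge-C_Dd\eta\,\|\Delta\|_F+C_D^{-1}\|\Delta\|_F^2 .$$

Hence $\|\Delta\|_F\le C_Dd\eta\le\epsilon/2$.

**Step 4: computation.** Center and whiten the observed features so that $\widehat\Gamma=\mathrm{Id}$. Then $|\phi_i|^2\le2Nd$ on $R$, and $\operatorname{Tr}\Omega\le D^2/2$ on $\mathcal K$. By (6), a projected gradient step of a suitable size is a contraction on $\mathcal K$ with factor $1-C_D^{-1}$ and fixed point $\widehat\Omega$. So $C_D\log(1/\epsilon)$ steps, each computed to accuracy $\epsilon/C_D$, come within $\epsilon/4$ of $\widehat\Omega$ in $\|\cdot\|_{\widehat\Gamma}$. They are then within $\epsilon/2$ in $\|\cdot\|_\Gamma$. Each projection is a semidefinite program of polynomial size.

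Each gradient has the form (7) and requires the mean $\mu(\hat s,\Phi_R\Omega\Phi_R^\top)$. By Lemma A.1(3), up to a common shift this mean lies in

$$\{\log\hat s+u:\ u\perp\mathbf 1,\ \|u\|_\infty\le D^2\}.$$

On this set all shares are at least $1/(C_DN)$. By Lemma A.1(2), the objective in (1) is then $\lambda$-strongly convex there, with $\lambda=1/(C_DN)$. It has the bounded unbiased gradient $p(X)-\hat s$. Projected stochastic gradient descent therefore has mean squared error $O(1/(\lambda^2k))$ after $k$ steps (Nemirovski et al., 2009). The bounded expectation in (7) is then estimated by sampling. Polynomially many draws make all steps sufficiently accurate with probability at least $1-\delta/2$. ∎

*Proof of Corollary 5.3.* Here $\Gamma=H_s\succeq s_{\min}\mathrm{Id}$ on $\mathbf 1^\perp$, so $\|\Delta\|_F\le\|\Delta\|_\Gamma/s_{\min}$. Since $H_s(e_i/s_i)=e_i-s$, we have $|\Gamma^{-1/2}(\phi_i-\bar\phi)|^2=1/s_i-1$. Thus $\kappa\le n/s_{\min}$.

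Theorem 5.2 now gives $\|\widehat\Sigma-\Sigma^*\|_F\le\epsilon/C_D$ with probability at least $1-\delta/2$. Also,

$$\mathbb E\sum_i(\hat s_i/s_i-1)^2\le\frac n{Ns_{\min}},$$

so $\max_i|\hat s_i/s_i-1|\le\epsilon/C_D$ with probability at least $1-\delta/2$. In particular $R=[n]$. Lemma A.2 then gives $\|\hat\mu-\mu^*\|_\infty\le\operatorname{osc}(\hat\mu-\mu^*)\le\epsilon$. ∎

## B Proof of the Lower Bound: Theorem 5.4

Let $s$ be uniform, and let $\mathcal B\subset\mathcal S$ be the Frobenius ball of radius $8\epsilon\le1/2$ around $\Pi$. Every $\Sigma\in\mathcal B$ lies in $\mathcal S_+$, has rank $n-1$ and satisfies $D(\Sigma)\le2$. Assign it the mean $\mu(s,\Sigma)$. By comparing volumes, $\mathcal B$ contains $2^k$ points at mutual distance at least $4\epsilon$, where $k=\dim\mathcal S=n(n-1)/2\ge3$.

On $\mathcal B$, the function $V(s,\cdot)$ is smooth and has gradient $L/2$. Since $H_s=\Pi/n$, Theorem 4.1 and Lemma A.1(4) bound the operator norm of its Hessian by $C/n^2$. All these models have the same shares, so any two of them satisfy

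$$\|P-P'\|_F=\|L-L'\|_F\le C\epsilon/n^2.$$

Lemma A.1(2) gives $P'_{ij}\ge e^{-4}/n^2$. Hence

$$\mathrm{KL}(P\,\|\,P')\le\sum_{i,j}\frac{(P_{ij}-P'_{ij})^2}{P'_{ij}}\le\frac{C\epsilon^2}{n^2}.$$

An estimate with error at most $\epsilon$ determines which of the $2^k$ points generated the data. By Fano's inequality, its average failure probability is at least

$$1-\frac{CN\epsilon^2/n^2+\log2}{k\log2}.$$

This is at least $1/2$ when $N\le cn^4/\epsilon^2$ and $c$ is small enough. ∎

## C Proof of Lemma 4.3

Both sides of the inequality are continuous in $\Sigma$, because $L$ is positive definite on $\mathbf 1^\perp$. We may therefore assume that $\Sigma$ has rank $n-1$. We work in orthonormal coordinates on $\mathbf 1^\perp$, where $H$ and $\Sigma$ are invertible. The density of $X$ is $e^{-U}$ with $\nabla^2U=\Sigma^{-1}$. In this appendix, subscripts on $H$ and $U$ denote partial derivatives.

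For $v\in\mathbf 1^\perp$, the number $v^\top Hv$ is the variance of a random variable with range $\max_{i,j}\langle c_{ij},v\rangle\le D\,(v^\top\Sigma^{-1}v)^{1/2}$. A variance is at most a quarter of the squared range. Hence, at every point,

$$\Sigma^{-1}\succeq\frac4{D^2}H.\tag{8}$$

For vector fields $F,F':\mathbf 1^\perp\to\mathbf 1^\perp$, define

$$(F,F')=\mathbb E[F^\top HF'],\qquad\|F\|^2=(F,F).$$

The formal adjoint of $\partial_j$ for this inner product is $-\mathcal D_j$, where

$$\mathcal D_j=\partial_j+H^{-1}H_j-U_j .$$

Let $\mathcal L=\sum_j\mathcal D_j\partial_j$. We must bound the squared distance, in this norm, from the field $b=Ap$ to the constant fields.

**Step 1: a lower bound on $\|\mathcal LF\|$.** Let $F$ be smooth and compactly supported. Let $W$ be its Jacobian, with columns $w_j=\partial_jF$, and let $S=(W+W^\top)/2$. The commutator $\Theta_{jk}=\partial_k\mathcal D_j-\mathcal D_j\partial_k$ is multiplication by a matrix, and

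$$H\Theta_{jk}=H_{jk}-H_kH^{-1}H_j-U_{jk}H.$$

Integrating by parts twice gives

$$\|\mathcal LF\|^2=-\sum_{j,k}(\partial_k\mathcal D_jw_j,\,w_k)=\sum_{j,k}\|\partial_j\partial_kF\|^2-\sum_{j,k}(\Theta_{jk}w_j,\,w_k).$$

The derivative tensors of $\psi$ are symmetric, so contracting them with $W$ is the same as contracting them with $S$. Apply Lemma 4.2 at each point, with $S$ frozen at its value there and $q$ defined from $S$. This gives

$$\sum_jH_jw_j=Hq,\qquad\sum_{j,k}w_k^\top H_{jk}w_j=q^\top Hq-2\operatorname{Tr}(SHSH).$$

The first identity implies $\sum_{j,k}w_k^\top H_kH^{-1}H_jw_j=q^\top Hq$. The terms $q^\top Hq$ therefore cancel:

$$-\sum_{j,k}w_k^\top H\Theta_{jk}w_j=2\operatorname{Tr}(SHSH)+\operatorname{Tr}(\Sigma^{-1}W^\top HW).$$

By (8), the last term is at least $\frac4{D^2}\|H^{1/2}WH^{1/2}\|_F^2$. Symmetrizing a matrix does not increase its Frobenius norm, so this is at least $\frac4{D^2}\operatorname{Tr}(SHSH)$. We conclude that

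$$\|\mathcal LF\|^2\ge\Big(2+\frac4{D^2}\Big)\,\mathbb E\operatorname{Tr}(SHSH).\tag{9}$$

**Step 2: testing against $b$.** The Jacobian of $b$ is $AH$. Since $HAH$ is symmetric,

$$(b,\mathcal LF)=-\sum_j(\partial_jb,w_j)=-\mathbb E\operatorname{Tr}(HAHW)=-\mathbb E\operatorname{Tr}(HAHS).$$

Apply Cauchy–Schwarz to $H^{1/2}AH^{1/2}$ and $H^{1/2}SH^{1/2}$, and then use (9):

$$(b,\mathcal LF)^2\le T(A)\,\mathbb E\operatorname{Tr}(SHSH)\le\frac{D^2}{2D^2+4}\,T(A)\,\|\mathcal LF\|^2.\tag{10}$$

**Step 3: density.** Every field $\mathcal LF$ is orthogonal to the constant fields. Conversely, suppose that $\|h\|<\infty$ and that $h$ is orthogonal to every $\mathcal LF$. Then $\mathcal Lh=0$ in the sense of distributions. The operator $\mathcal L$ is the componentwise Laplacian plus first-order terms with smooth coefficients, so $h$ is smooth by elliptic regularity.

Let $\chi$ be a smooth, compactly supported scalar function that equals $1$ on the ball of radius $\rho$ and satisfies $|\nabla\chi|\le1/\rho$. Expanding $(h,\mathcal L(\chi^2h))=0$ gives

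$$\sum_j\|\partial_j(\chi h)\|^2=\sum_j\|(\partial_j\chi)h\|^2\le\|h\|^2/\rho^2.$$

Letting $\rho\to\infty$ shows that $h$ is constant.

The fields $\mathcal LF$ are therefore dense in the orthogonal complement of the constants. By (10), the projection of $b$ onto this complement has squared norm at most $\frac{D^2}{2D^2+4}T(A)$. That squared norm is the minimum in the statement of the lemma. ∎
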